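# Sound Cyclic Knowledge-Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian knowledge-bases allow cyclic "if-then" rules but give probability only to acyclic inferences. We determine what can be expressed when this restriction is dropped and soundness alone is required. A rule base is *sound* if, after any of its variables are fixed by intervention, the product of the remaining rule probabilities is a distribution having those probabilities as its conditionals. We prove that, with hidden variables and up to polynomial size, sound rule bases express exactly those families of interventional distributions on binary variables that arise from counting the inputs accepted by a circuit and dividing by a given integer. Four values and two parents per variable suffice. In particular, every binary Markov network with rational tables is a marginal of a sound rule base of polynomial size. This power has a cost. Unless NP = RP, no polynomial-time algorithm finds a world of positive probability in every sound rule base. Deciding soundness is $\mathrm{C_=P}$-complete.

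**Keywords:** Knowledge Representation, Cyclic Knowledge, Probabilistic Rules, Interventions, Normalization, Computational Complexity

## 1 Introduction

Uncertain knowledge stated as "if-then" rules often contains cycles, and many formalisms have been designed to accept them [2, 5, 8, 9, 10, 17]. Each must decide how much of the meaning of a Bayesian network [12, 13] to keep. In a Bayesian network, the product of the local numbers is the joint distribution, with no normalizing constant. Each number is the conditional probability it claims to be. Both facts remain true when variables are set by intervention. There is also a computational benefit: a random world can be drawn by running the rules forward.

Santos and Santos [15] introduced *Bayesian knowledge-bases* (abbrev. BKBs) to combine flexible rules with sound semantics. They permit cycles among the rules but not within an inference, and they prove that a local normalization condition bounds the total probability of mutually incompatible inferences by one. This leaves open how much flexibility soundness itself allows. Suppose we drop acyclicity and demand the three semantic properties above directly. We call such a rule base *sound*. Sound examples without any causal order are known [3]. Still, soundness imposes exponentially many exact identities on a short list of numbers, and one might expect it to force something close to a forward process.

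In this paper, we show that it does not. Counting gives a simple upper bound on what a sound rule base can express, and we prove that this bound is attained once hidden variables are allowed. The translations in both directions take polynomial time and preserve all interventional distributions on a designated set of binary variables. It follows that every binary Markov network with rational tables has a sound representation of polynomial size, which can be constructed from the network and its partition function.

It also follows that soundness does not make reasoning feasible. Unless NP = RP, one cannot in polynomial time find a possible world of a sound rule base or estimate its marginals to within $1/3$. For Bayesian networks, such estimates become hard only when evidence is present [6]. Moreover, unless factoring has polynomial-size circuits, some sound rule bases have no BKB of polynomial size with even approximately the same response to interventions.

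The closest earlier work concerns computation with feedback. Ferradini, Gitton and Vilasini [8] relate cyclic causal models to postselection and single out the models having one solution on average. Baumeler and Wolf [4] show that cyclic circuits with a unique solution decide exactly $\mathrm{UP}\cap\mathrm{coUP}$, without requiring uniqueness to survive interventions on the gates. Shmueli [16] solves NP with valid quantum processes, and our Lemma 3.2 is a classical form of his feedback construction. His processes tolerate arbitrary operations at designated feedback wires, but the circuit joining those wires is not open to intervention. We tolerate only the fixing of values, but we tolerate it at every gate and every random choice. The construction that achieves this, in Key Theorems 2.1 and 2.2, is our main technical contribution. It uses additive sharing of randomness, a standard cryptographic device, and is similar in spirit to circuits that erase their state when tampered with [11].

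Section 2 defines sound rule bases and gives the construction. Section 3 characterizes what they express and derives the consequences for reasoning. Section 4 discusses the scope of the results.

## 2 Foundations

We begin with the rules of [15], written with probabilities in place of weighted support-nodes.

NOTATION. Every variable has a finite, explicitly listed range. An *instantiation-set* assigns values to some variables, and a *world* assigns values to all of them. Numbers are written in binary. We write $[\varphi]$ for $1$ if $\varphi$ is true and $0$ otherwise, $\oplus$ for addition modulo 2, and $z_S$ for the restriction of a vector $z$ to the indices in $S$.

DEFINITION 2.1. *A* rule *for a variable $A$ has the form "if $C$ then $A=a$ with probability $p$", where the* antecedent *$C$ is an instantiation-set not involving $A$ and $p\in(0,1]$ is rational. A* rule base *is a finite set of rules in which distinct rules with the same consequent $A=a$ have incompatible antecedents.*

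A rule is *active* in a world $x$ if its antecedent and consequent both hold in $x$. At most one rule for $A$ is active. Let $p_A(x)$ be its probability, or $0$ if there is none. The *parents* of $A$ are the variables occurring in the antecedents of its rules.

DEFINITION 2.2. *A rule base is* locally normalized *if, for each variable $A$ and world $x$, the rules for $A$ whose antecedents hold in $x$ have total probability at most one. A world $x$ has a* complete inference *if every variable has an active rule in $x$ and these rules, directed from antecedents to consequents, form no cycle. The probability of this inference is $\prod_A p_A(x)$.*

A BKB is a locally normalized rule base in which only inferences receive probability. We now give every world its product, whether or not its active rules are acyclic.

DEFINITION 2.3. *An* intervention *is an instantiation-set $\iota$, possibly empty. Its variables are* fixed *and the others are* free. *Let*

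$$P_\iota(x)=[x\text{ agrees with }\iota]\prod_{A\text{ free}}p_A(x),$$

*and extend $P_\iota$ to events by summation. The rule base is* normalized *if $\sum_xP_\iota(x)=1$ for every $\iota$. It is* sound *if, in addition,*

$$P_\iota(C,\ A=a)=p\,P_\iota(C)$$

*for every $\iota$ and every rule "if $C$ then $A=a$ with probability $p$" with $A$ free.*

We write $P$ when the intervention is empty. Every Bayesian network with rational tables, written as rules, is sound.

PROPOSITION 2.1. *In a normalized rule base, the rules for $A$ whose antecedents hold in a given world have total probability exactly one. Furthermore, if a set of variables contains the parents of its members, then its marginal under $P$ is the product of its members' factors $p_A$.*

*Proof.* For the first claim, fix every variable except $A$. For the second, fix the given set. The product of the remaining factors then sums to one. □

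Thus normalization implies local normalization. The next theorem records what acyclic inferences provide in addition. Sampling from BKBs was studied in [14], and we include a proof of the form we need.

THEOREM 2.2. *There is a polynomial-time procedure, using coins of rational bias, which takes a BKB and outputs each world $x$ having a complete inference with probability $\prod_Ap_A(x)$. With the remaining probability it reports failure.*

*Proof.* Keep an instantiation-set $X$, initially empty, and numbers $\sigma_A$, initially zero. While some untried rule has its antecedent in $X$ and its variable $A$ unassigned, try the first such rule. If its probability is $p$, accept it with probability $p/(1-\sigma_A)$ and add its consequent to $X$. On rejection, add $p$ to $\sigma_A$. All rules tried for $A$ have antecedents in $X$, so $\sigma_A+p\le1$. At the end, output $X$ if it is a world. In that case the accepted rules form a complete inference.

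Let $x$ have a complete inference. The only run that can output $x$ accepts a tried rule precisely when its consequent agrees with $x$. Along this run $X\subseteq x$, so the accepted rules are active in $x$. While $X\ne x$, acyclicity gives an unassigned variable whose active rule has its antecedent in $X$. That rule is untried, since it would have been accepted. Hence the run reaches $x$. For each $A$, the rejection probabilities telescope to $1-\sigma_A$, and the acceptance has probability $p_A(x)/(1-\sigma_A)$. □

To construct sound rule bases that cannot be run in this way, we start from a less constrained object. It has arbitrary circuits as its equations and one shared source of noise that is immune to intervention.

DEFINITION 2.4. *A* system *$F$ consists of an integer $R\ge2$ and Boolean circuits $F_1(z,r),\dots,F_n(z,r)$, where $z\in\{0,1\}^n$ and $r\in\mathbb Z_R=\{0,\dots,R-1\}$. For $S\subseteq\{1,\dots,n\}$ and uniform $r$, let*

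$$\pi_S(z)=\Pr_r\big(F_i(z,r)=z_i\text{ for all }i\in S\big).$$

*The system is* balanced *if $\sum_{z_S}\pi_S(z)=1$ for every $S$ and every setting of the other coordinates.*

In other words, every subsystem has one solution on average. Note that $F_i$ may depend on $z_i$.

Turning each gate and coin of a balanced system into a variable does not in general give a normalized rule base. Fixing a gate changes an equation, and fixing a coin changes the average. We therefore give each equation a private copy of the computation and private shares of the noise. Its answer is then carried through every one of these variables, so that fixing any of them discards the answer.

Construct a rule base $K_F$ as follows. A *register* is a four-valued variable whose value is a pair consisting of a *data bit* and a *token bit*. For each $i$ there is a *block* made of two samplers $H_{i,0},H_{i,1}$, an evaluator $E_i$, a splitter $M_i$ with value $m_i=(m_{i,0},m_{i,1})\in\{0,1\}^2$, and a binary variable $Z_i$.

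1. **Samplers.** Let $\rho_1\cdots\rho_b$ be the binary expansion of $R-1$, most significant digit first. A sampler is a sequence of registers with data bits $f_0,\delta_1,f_1,\dots,\delta_b,f_b$. Set $f_0=1$ and $f_t=f_{t-1}[\delta_t=\rho_t]$. If $f_{t-1}=0$, then $\delta_t$ is a fair bit. If $f_{t-1}=1$, then $\delta_t$ is distributed as the $t$-th digit of a uniform element of $\mathbb Z_R$ given that its earlier digits are $\rho_1\cdots\rho_{t-1}$. Generated in order, these bits give a uniform element $\delta_1\cdots\delta_b$ of $\mathbb Z_R$, called the *share*. The first register of $H_{i,k}$ has token $m_{i,k}$, and each later register copies the token of its predecessor.

2. **Evaluator.** Let $h$ denote the data bits of all $2n$ samplers, and let $r(h)$ be the sum of their shares modulo $R$. This is defined for arbitrary bits $h$. Take a circuit of two-input gates computing $F_i(z,r(h))$, with at least one gate, listed in topological order with the output last. Each gate contributes two consecutive registers to $E_i$. The data bit of the first copies the gate's first input. The data bit of the second is the gate's value, computed from its predecessor and the gate's second input. Inputs are read directly from the $Z_j$, from sampler registers, or from earlier registers of $E_i$.

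   The token of the first register is the *data bit of the last register*. Each later register copies the token of its predecessor. Finally, $E_i$ ends with a binary variable, the *outlet*, which copies the token of the last register. We regard the outlet's value as its token.

3. **Splitter.** The value of $M_i$ is uniform on the two pairs for which $m_{i,0}\oplus m_{i,1}$ equals the outlet of $E_i$.

4. **Output.** $Z_i$ is the sum modulo 2 of the last tokens of $H_{i,0}$ and $H_{i,1}$.

Each variable has at most two parents. For each setting of these parents and each value of positive probability, include one rule. The resulting rule base $K_F$ is computable from $F$ in polynomial time.

NOTATION. Fix an intervention $\iota$ on $K_F$. A sampler, evaluator or block is *intact* if none of its variables is fixed.

- For a sampler $H$, let $\mu_H$ be the distribution of its data bits $h_H$ when they are generated in order, with fixed registers held at their fixed values.
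- Let $e_i=F_i(z,r(h))$ if $E_i$ is intact. Otherwise, let $e_i$ be the token of the last fixed variable of $E_i$.
- Let $o_{i,k}=m_{i,k}$ if $H_{i,k}$ is intact. Otherwise, let $o_{i,k}$ be the token of its last fixed register.
- Let $\alpha_i=\frac12[m_{i,0}\oplus m_{i,1}=e_i]$ if $M_i$ is free, and $\alpha_i=[m_i=\iota(M_i)]$ otherwise.
- Let $\beta_i=[z_i=o_{i,0}\oplus o_{i,1}]$ if $Z_i$ is free, and $\beta_i=[z_i=\iota(Z_i)]$ otherwise.

LEMMA 2.3. *For every system $F$ and intervention $\iota$,*

$$P_\iota(h,m,z)=\prod_H\mu_H(h_H)\prod_{i=1}^n\alpha_i\beta_i.\tag{1}$$

*In every world of positive weight, the outlet of $E_i$ equals $e_i$.*

*Proof.* The factor of a free sampler register is a data probability times an indicator for its token. The data probabilities, together with the data values imposed by $\iota$, give the $\mu_H$.

Given $(h,m,z)$, list the remaining bits in this order: evaluator data, evaluator tokens, sampler tokens, each in sequence order. Each is either fixed or required to equal a function of $(h,m,z)$ and earlier bits in the list. Hence exactly one setting of them meets these requirements. In that setting, the outlet of $E_i$ is $e_i$ and the last token of $H_{i,k}$ is $o_{i,k}$. What remains are the contributions of $M_i$ and $Z_i$, which are $\alpha_i$ and $\beta_i$. □

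A damaged evaluator may compute an unintended function, but that function does not appear in (1).

**Key Theorem 2.1.** *Let $F$ be any system, and let $S$ be the set of blocks left intact by $\iota$. There are distributions $q_i$ on $\{0,1\}$ for $i\notin S$, depending only on $\iota$, such that*

$$P_\iota(z)=\pi_S(z)\prod_{i\notin S}q_i(z_i).\tag{2}$$

*If $Z_i$ is fixed, then $q_i$ is concentrated on its fixed value. In particular, if $F$ is balanced, then $K_F$ is normalized.*

*Proof.* In (1), $m_i$ occurs only in $\alpha_i\beta_i$. For $i\in S$,

$$\sum_{m_i}\alpha_i\beta_i=[z_i=F_i(z,r(h))].$$

For $i\notin S$, the same sum is a distribution $q_i(z_i)$ that depends only on $\iota$:

- **Case 1.** $Z_i$ is fixed. The sum is $[z_i=\iota(Z_i)]$.
- **Case 2.** $Z_i$ is free, and either $M_i$ is fixed or neither sampler is intact. Then $\iota$ determines both $o_{i,0}$ and $o_{i,1}$, so the sum is a point mass.
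- **Case 3.** $Z_i$ and $M_i$ are free and exactly one sampler is intact. Either bit of the splitter, taken alone, is fair for each value of $e_i$. The sum is $1/2$.
- **Case 4.** $Z_i$ and $M_i$ are free and both samplers are intact. Then $E_i$ is not intact, so $e_i$ is constant. The sum is $[z_i=e_i]$.

Now sum over $h$. If $S$ is empty, (2) is immediate. Otherwise some sampler is intact. Under $\prod_H\mu_H$ its share is uniform and independent of the others, so $r(h)$ is uniform. This gives (2).

If $F$ is balanced, summing (2) first over $z_S$ and then over the other coordinates gives one. □

Key Theorem 2.1 says that every intervention on the construction acts as a random intervention on the original $n$ equations. We next show that the rule probabilities keep their meaning as well.

**Key Theorem 2.2.** *If $F$ is balanced, then $K_F$ is sound.*

*Proof.* Fix $\iota$ and let $S$ be the set of intact blocks. By Key Theorem 2.1, $P_\iota$ is a distribution. We must show that each free variable has its specified conditional distribution given its parents. This is automatic for a variable specified as a function of its parents. Only the splitters and the registers holding the digits $\delta_t$ remain.

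*Claim: A free splitter $M_i$ is uniform on its two permitted values given $e_i$.*

Suppose $Z_i$ is fixed, or both samplers of the block are intact, or neither is. Then complementing both bits of $m_i$ preserves (1) and $e_i$, and the claim follows.

Otherwise $Z_i$ is free and exactly one sampler $H_{i,k}$ is intact. Then $z_i$ and $m_{i,k}$ differ by a constant, and $z_i$ is fair by (2) and balance. It suffices to show that $z_i$ is independent of $e_i$. This is clear if $e_i$ is constant, so assume $E_i$ is intact. Since $H_{i,k}$ is intact, the calculation leading to (2) gives $P_\iota(z_i=a,\ e_i=e)=\frac12\gamma(e\mid a)$, where

$$\gamma(e\mid a)=\sum_{z:\,z_i=a}\ \Pr_r\big(F_S(z,r)=z_S,\ F_i(z,r)=e\big)\prod_{j\notin S\cup\{i\}}q_j(z_j).$$

Balance for $S$ gives $\gamma(0\mid a)+\gamma(1\mid a)=1$. Balance for $S\cup\{i\}$ gives $\gamma(0\mid0)+\gamma(1\mid1)=1$. Hence $\gamma(0\mid0)=\gamma(0\mid1)$, as required.

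*Claim: For $H=H_{i,k}$, the vector $h_H$ has distribution $\mu_H$ and is independent of $m_{i,k}$.*

Suppose some sampler other than $H$ is intact. The product $\prod_j\alpha_j\beta_j$ depends on $h$ only through $r(h)$. Summing (1) over the data of all the other samplers makes $r(h)$ uniform for every value of $h_H$. Thus $P_\iota(h_H,m,z)$ is $\mu_H(h_H)$ times a function of $(m,z)$, which proves the claim.

Suppose instead that no other sampler is intact. Then no block is intact. For $j\ne i$, summing over $m_j$ replaces $\alpha_j\beta_j$ by $q_j(z_j)$. The factor $\beta_i$ does not involve $m_{i,1-k}$, and summing $\alpha_i$ over this bit leaves a function of $m_{i,k}$ alone. Now only the sampler distributions depend on $h$, and the claim follows again.

Finally, the only parent of the register holding $\delta_t$ is its predecessor. That parent has data bit $f_{t-1}$, and its token is either $m_{i,k}$ or a constant. By the second claim, a free $\delta_t$ has its specified distribution given this parent. Its token is a copy of the parent's token. □

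## 3 Semantics

In this section, we identify the probabilistic knowledge that sound rule bases can represent, and then consider reasoning with it. Designate binary variables $V_1,\dots,V_d$ of a rule base as *visible*. The others are *hidden*.

DEFINITION 3.1. *The* behavior *of a normalized rule base is the family of marginals $P_\iota(v)$ on the visible variables, as $\iota$ ranges over all interventions on visible variables.*

Soundness continues to refer to interventions on all variables, including the hidden ones.

DEFINITION 3.2. *A* counting description *consists of an integer $N\ge1$ and a circuit with inputs $v\in\{0,1\}^d$ and $w\in\{0,1\}^\ell$, $\ell\ge1$, and outputs $\mathrm{acc}(v,w)\in\{0,1\}$ and $g(v,w)\in\{0,1\}^d$. For $S\subseteq\{1,\dots,d\}$, let*

$$N_S(v)=\big|\{w:\mathrm{acc}(v,w)=1\text{ and }g(v,w)_S=v_S\}\big|.$$

*The description is* valid *if $\sum_{v_S}N_S(v)=N$ for every $S$ and every setting of the other coordinates. Its* behavior *under an intervention leaving $S$ free gives probability $N_S(v)/N$ to each $v$ that agrees with the intervention.*

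Intuitively, $w$ is a possible explanation, $\mathrm{acc}$ tests it, and $g$ states the values it predicts. Validity says only that the resulting probabilities sum to one. Nothing requires explanations to be local or easy to find.

LEMMA 3.1. *From a normalized rule base, one can compute in polynomial time a valid counting description with the same behavior.*

*Proof.* Let there be $n$ variables, and let $D$ be the product of the denominators of the rule probabilities. By Proposition 2.1, for each world $x$ and variable $A$ we can divide $\{1,\dots,D\}$ into consecutive intervals, one of length $Dp$ for each rule for $A$ whose antecedent holds in $x$. Let $\mathrm{val}_A(x,k)$ be the value concluded by the rule whose interval contains $k$. Exactly $Dp_A(x)$ choices of $k$ give the value of $A$ in $x$.

Let $w$ encode, in a unique way, values for the hidden variables and a number $k_A\in\{1,\dots,D\}$ for every variable $A$. Reject all other strings. Together with $v$, the string $w$ determines a world $x$. Accept if $\mathrm{val}_A(x,k_A)$ agrees with $x$ for every hidden $A$, and let $g_i=\mathrm{val}_{V_i}(x,k_{V_i})$. If $\iota$ fixes the visible variables outside $S$ as in $v$, then $N_S(v)=D^nP_\iota(v)$. Take $N=D^n$. □

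For the converse, observe that the equation $u=u\oplus j$ has two solutions if $j=0$ and none if $j=1$. A family of these equations can therefore condition on a rare event and also restore the lost probability, as in [16].

LEMMA 3.2. *From a valid counting description, one can compute in polynomial time a balanced system with coordinates $z=(v,u)$, $u\in\{0,1\}^\ell$, such that*

$$\sum_u\pi_{S\cup U}(v,u)=N_S(v)/N$$

*for every set $S$ of coordinates of $v$. Here $U$ is the set of all coordinates of $u$.*

*Proof.* Let $R=2^\ell N(2^\ell-1)$. By division with remainder, a uniform $r\in\mathbb Z_R$ encodes independent uniform choices of

$$w\in\{0,1\}^\ell,\qquad\lambda\in\mathbb Z_N,\qquad y\in\{0,1\}^\ell\setminus\{0\}.$$

Call $(v,r)$ a *success* if $\mathrm{acc}(v,w)=1$ and $\lambda=0$. Let $j=0$ on success and $j=y$ otherwise. The equations for $u$ have right-hand side $u\oplus j$. The equations for $v$ have right-hand side $g(v,w)$ on success and $0$ otherwise.

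Validity for the empty set says that each $v$ has exactly $N$ accepted strings. Thus success has probability $2^{-\ell}$, and $j$ is uniform on $\{0,1\}^\ell$ for every $v$.

Let $L\subseteq U$. The equations in $L$ have $2^{|L|}$ solutions if $j_L=0$ and none otherwise. Separating success from failure gives

$$\begin{aligned}\sum_{u_L}\pi_{S\cup L}(v,u)&=2^{|L|}\left(\frac{N_S(v)}{2^\ell N}+\big(2^{-|L|}-2^{-\ell}\big)[v_S=0]\right)\\&=\theta\,\frac{N_S(v)}N+(1-\theta)[v_S=0],\end{aligned}$$

where $\theta=2^{|L|-\ell}$. The sum over $v_S$ is one, so the system is balanced. For $L=U$ we have $\theta=1$, which is the stated identity. □

**Key Theorem 3.1.** *Each of the following representations of a behavior on binary visible variables can be translated into each of the others in polynomial time, preserving the behavior exactly:*

- *a normalized rule base;*
- *a valid counting description;*
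- *a sound rule base in which every variable has at most four values and at most two parents.*

*Proof.* Lemma 3.1 translates the first into the second. Given the second, take $F$ from Lemma 3.2 and form $K_F$, with the $Z_i$ that correspond to $v$ visible. It is sound by Key Theorem 2.2. An intervention on the visible variables outside $S$ leaves exactly the blocks in $S\cup U$ intact. By (2) and Lemma 3.2, each $v$ agreeing with it has probability $N_S(v)/N$. Finally, the third representation is a special case of the first. □

Key Theorem 3.1 states that short rules, correct conditional probabilities and stability under hidden interventions together cost only a polynomial increase in size.

COROLLARY 3.3. *Let $Q(v)\propto\prod_c\psi_c(v)$ be a Markov network on binary variables, given by non-negative rational tables whose product is not identically zero. Then $Q$ is the visible marginal of a sound rule base of polynomial size, with at most four values and two parents per variable. Given the partition function, this rule base can be computed in polynomial time.*

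*Proof.* Scale the tables to integers and let $N=\sum_v\prod_c\psi_c(v)$. This integer has polynomially many digits. Let $w$ consist of an assignment $v'$ and a non-negative integer $k_c$, of sufficient fixed length, for each table. Accept if $k_c<\psi_c(v')$ for all $c$, and let $g=v'$. Then $N_S(v)/N$ is the marginal $Q(v_S)$, so the description is valid. Apply Key Theorem 3.1. □

We now turn to reasoning. We use the theorem of Valiant and Vazirani [21]: there is a randomized polynomial-time map on Boolean formulas that keeps unsatisfiable formulas unsatisfiable and, with at least inverse-polynomial probability, sends a satisfiable formula to one with exactly one satisfying assignment.

**Key Theorem 3.2.** *Suppose a randomized polynomial-time algorithm performs one of the following tasks, with probability at least $2/3$, on every sound rule base with at most four values and two parents per variable:*

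- *finding a world $x$ with $P(x)>0$;*
- *estimating $P(V_i=1)$ for a given visible variable to within $1/3$;*
- *producing a BKB, with any additional variables, whose complete inferences give each visible assignment $v$ a total probability within $1/3$ of $P(v)$.*

*Then* NP = RP.

*Proof.* Given a formula $\varphi(w)$, take $\mathrm{acc}(v,w)=\varphi(w)$, $g(v,w)=w$ and $N=1$, and construct $K_F$ as above. The construction is defined whether or not the description is valid. If $\varphi$ has exactly one satisfying assignment $w^*$, then $N_S(v)=[v_S=w^*_S]$. Hence the description is valid, $K_F$ is sound, and $P(v=w^*)=1$.

Each task then reveals $w^*$. In the first, it is part of the world found. In the second, its bits are obtained by rounding, with repetition to reduce the error. In the third, Theorem 2.2 produces it from the BKB with probability at least $2/3$. Rational coins can be simulated by fair ones with exponentially small error.

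To decide satisfiability, apply the Valiant–Vazirani map polynomially many times. Run the above procedure on each result with a polynomial time limit, and accept only on finding a verified satisfying assignment. What the algorithm does on unsound inputs cannot cause a false acceptance. □

The hardness of estimation does not depend on zero probabilities. In a rule base $K_F$ with $n'$ variables, mix each table with the uniform distribution at rate $1/(10n')$. Expanding the product expresses each new $P_\iota$ as an average of old ones, so the rule base stays normalized. Also $P(v=w^*)\ge9/10$. Thus the second task remains hard for normalized rule bases with strictly positive tables. We do not claim that these perturbed rule bases are sound.

Key Theorem 3.2 rules out an efficient translation into BKBs. Under a different assumption, a small translation does not even exist. To intervene on a BKB, replace the rules for each fixed variable by one rule with empty antecedent and probability one.

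THEOREM 3.4. *There are sound rule bases of size polynomial in $b$, with visible bit vectors $X$ and $Y$, such that for every $b$-bit number $a$ the intervention $X=a$ makes $Y$ the prime factorization of $a+2$ with probability one. Unless factoring has polynomial-size circuits, there are no BKBs of polynomial size, even with hidden variables, in which every such intervention gives total probability at least $1/2$ to complete inferences with the correct $Y$.*

*Proof.* Encode a factorization as a sorted list padded to a fixed length. For $v=(a,y)$, accept $w$ if it encodes the prime factorization of $a+2$, which can be tested in polynomial time [1]. Let $g(v,w)=(0,w)$ and $N=1$. Under any visible intervention, the free bits of $X$ must be zero, and the free bits of $Y$ are then uniquely determined. The description is therefore valid, and Key Theorem 3.1 gives the rule bases.

Given the stated BKBs, Theorem 2.2 finds the factorization with constant probability. Verifying the answers of $O(b)$ repetitions reduces the failure probability below $2^{-b}$. Some fixed choice of random bits then works for all $a$, giving a circuit of polynomial size. □

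Local normalization is the condition by which [15] certifies a BKB. For tables with two parents it can be checked by inspection. We show that soundness is unlikely to have any comparable test.

NOTATION. GapP consists of the differences of two #P functions. It contains the polynomial-time integer functions and is closed under products and under sums over all strings of polynomial length [7]. The class $\mathrm{C_=P}$ consists of the zero sets of GapP functions. Deciding whether a given circuit has exactly $N$ satisfying inputs is complete for it [22].

THEOREM 3.5. *Deciding whether a rule base is sound, and deciding whether it is normalized, are both $\mathrm{C_=P}$-complete. Hardness holds for locally normalized rule bases with at most four values and two parents per variable.*

*Proof.* After denominators are cleared, each identity in Definition 2.3 says that a GapP function vanishes. Sum the squares of these functions over all interventions and, for soundness, over all relevant rules. The result is a GapP function that vanishes exactly when all the identities hold.

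For hardness, take a circuit $\mathrm{acc}(w)$ with $N'$ satisfying inputs and a target $N$. By adding one new satisfying input and increasing the target, we may assume $N\ge1$. Construct $F$ as in Lemma 3.2, with $d=0$. If $N'=N$, then $K_F$ is sound. In every case, (2) gives

$$\sum_xP(x)=2^\ell\Pr(\text{success})=N'/N.$$

Hence $K_F$ is not normalized if $N'\ne N$. □

By Toda's theorem [20], the polynomial hierarchy lies in $\mathrm P^{\#\mathrm P}$. Guessing and checking the counts places it in $\mathrm{NP}^{\mathrm{C_=P}}$. Thus soundness cannot be recognized at any level of the hierarchy unless the hierarchy collapses.

Finally, consider rules that all have probability one. A sound rule base is then a system of structural equations with a unique solution under every intervention, the class studied in [9]. A *unique sink orientation* orients the edges of the $n$-cube so that every face has exactly one sink [19]. Finding the sink from a circuit that lists the outgoing edges at each vertex includes the P-matrix linear complementarity problem [18].

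THEOREM 3.6. *Finding the sink of a unique sink orientation given by a circuit reduces in polynomial time to finding the only possible world of a sound rule base whose rules all have probability one, with at most four values and two parents per variable.*

*Proof.* Let $s_i(z)=1$ if the edge in direction $i$ leaves $z$, and let $F_i(z)=z_i\oplus s_i(z)$. Build only the evaluators $E_i$, using $Z_i$ as the outlet of $E_i$. Fix an intervention. As in Lemma 2.3, each $z$ determines the free registers uniquely. The resulting world has weight one if $z_i=F_i(z)$ for every intact evaluator and every other $z_i$ equals a constant determined by the intervention. Otherwise it has weight zero. This condition says that $z$ is the sink of a certain face, so exactly one world has weight one. The rule base is therefore normalized, and it is sound because its rules are deterministic. The empty intervention gives the sink of the cube. □

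## 4 Conclusion

We have determined how much flexibility is compatible with sound probabilistic semantics for "if-then" rules. With hidden variables, sound rule bases and valid counting descriptions are polynomially equivalent representations of behaviors on binary variables. They include all binary Markov networks with rational tables. Acyclicity of inferences is therefore not needed for rules to carry their usual probabilistic meaning. It does provide the ability to generate worlds efficiently, and unless NP = RP soundness cannot provide this in its place.

The construction uses hidden four-valued variables, and an intervention must fix a whole variable. It bounds the number of parents but not the number of children. Its soundness also depends on the chosen probabilities and not only on the form of the rules. We have not settled the complexity of generating a world when the variables have only two or three values, or when soundness is required for every choice of the conditional tables.
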